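# Optimal Welfare Can Be Estimated Faster than the First Stage without a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the welfare gain from optimal treatment assignment when the conditional average treatment effect is linear in a dictionary of $p$ functions and no margin condition holds. Smoothed debiased machine learning estimates this gain at the first-stage rate $R=\sigma\sqrt{p/n}$. We replace the sigmoid by an entire function and carry the debiasing to all orders. For every sub-exponential dictionary, the resulting error is of order $R/p^{1/4}$, and this is minimax. The rate remains attainable with an unknown covariate distribution whenever the first stage is faster than $n^{-1/4}$. Over all dictionaries and known covariate distributions, the largest minimax error is $(\mathsf B/2+o(1))R/\sqrt{\log p}$, where $\mathsf B=0.2801\ldots$ is Bernstein's constant. The upper bounds use only second moments of the outcome.

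## 1 Introduction

This paper asks whether the first-stage rate is really the price of dropping the margin condition. Let $\tau(Z)$ be the conditional average treatment effect (CATE). Treating exactly those who benefit raises average welfare by
$$\bar\theta=\mathbb E[\tau(Z)\mathbf 1\{\tau(Z)>0\}].$$
Park (2024) replaces the indicator by a sigmoid and applies the automatic debiased machine learning (DML) of Chernozhukov et al. (2022). With no restriction on the distribution of $\tau(Z)$ near zero, his optimized bias bound is proportional to the $L_2$ error of the first stage. The root-$n$ results of Luedtke and van der Laan (2016) and Whitehouse et al. (2026) restrict that distribution.

Park's bound uses only the size of the first-stage error. His estimator, however, is built on a dictionary, which also determines how the errors for different individuals are correlated. Welfare averages over individuals, so weak correlation should help. We show that it helps for every dictionary of growing dimension.

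Write $R=\sigma\sqrt{p/n}$ for the first-stage error. We obtain three results for randomized experiments.

1. For each sub-exponential dictionary, the minimax error is of order $R/p^{1/4}$ (Theorem 1).
2. The minimax error for the hardest dictionary is $(\mathsf B/2+o(1))R/\sqrt{\log p}$ (Theorem 2).
3. The first two results take the covariate distribution as known. The rate $R/p^{1/4}$ does not require this when $p^2/n\to0$ (Theorem 3).

The closest work concerns linear contextual bandits. Kong et al. (2020) estimate the optimal value to accuracy $\varepsilon$ from order $\sqrt p/\varepsilon^2$ observations when the covariates follow a known Gaussian distribution or Gaussian mixture. Lee et al. (2023) obtain $\sqrt p$ dependence for sub-Gaussian covariates by polynomial approximation, but their sample size grows exponentially in $1/\varepsilon$. Theorem 1 gives $\sqrt p/\varepsilon^2$ for all sub-exponential dictionaries. Proposition 2 extends this to several treatments.

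When the dictionary consists of cell indicators, the problem is to estimate an $L_1$ norm, as in Lepski et al. (1999). Cai and Low (2011) find the exact risk for bounded normal means, and its order when the means are unbounded. Koch et al. (2026) apply that method to the optimal policy value across cells. Theorem 2 finds the constant in the unbounded regime, and shows that no dictionary is asymptotically harder than cells.

Several of our tools are borrowed. Higher-order debiasing was developed by Robins et al. (2008). Products over a Poisson number of draws are a standard device for unbiased estimation (Beskos et al., 2006), and Lemma 1 is a case of the covariance identity of Last and Penrose (2011). Zhou and Li (2019) use Fourier truncation for smooth functions of a Gaussian mean. Our lower bounds use random signs, as in Ingster et al. (2010), and the matched moments of Lepski et al. (1999). The new step is to control the infinite-order correction through the covariance of first-stage errors between two independent individuals.

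Section 2 describes the model. Section 3 gives the estimator and the results, and Section 4 concludes. Proofs are in the appendix.

## 2 Non-differentiable Effects in a Dictionary Model

We observe $n$ independent copies of $(Y,D,Z)$. The binary treatment $D$ is unconfounded, and its propensity score $e(Z)\in(0,1)$ is known. The signal
$$\Gamma=\frac{D-e(Z)}{e(Z)\{1-e(Z)\}}\,Y$$
satisfies $\mathbb E[\Gamma\mid Z]=\tau(Z)$.

Let $X=b(Z)\in\mathbb R^p$ be a dictionary with Gram matrix $G=\mathbb E[XX^\top]$. We call the dictionary together with the distribution of $Z$ the *design*. For a distribution $Q$ on $\mathbb R^p$, define
$$\theta_Q(a)=\int (x^\top a)_+\,Q(dx),\qquad t_+=\max\{t,0\}.$$
If $\tau(Z)=X^\top\beta$ and $P$ is the distribution of $X$, then $\bar\theta=\theta_P(\beta)$.

Every distribution of $(Z,\Gamma)$ arises from such an experiment. Draw $D$ with probability $e(Z)$, independently of $\Gamma$ given $Z$, and solve for $Y$. Then $D$ carries no further information. For lower bounds it therefore suffices to specify the distribution of $(Z,\Gamma)$.

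## 3 Estimation and Inference

Call a smooth function $M$ an *admissible smoother* if
$$\sup_t|M(t)-t_+|\le a_M,\qquad \sup_{j\ge1}\sup_t|M^{(j)}(t)|\le C_M$$
for finite $a_M$ and $C_M$. Such a function is entire. The sigmoid smoother $t/(1+e^{-t})$ has poles, so it is not admissible.

We use two smoothers, both verified in Appendix A. The *Jackson smoother* has $a_M=\sqrt3$ and $C_M=1$. The *Bernstein smoother* has $a_M=\mathsf B/2$.

### 3.1 Estimators

Fix a pilot coefficient $\beta_0$, a distribution $Q$, a number $\nu>0$, and a bandwidth function with $h(x)>0$ for $x\ne0$. Put
$$m_x(t)=h(x)M\big(t/h(x)\big),\qquad \xi_i(x)=\nu^{-1}x^\top X_i\,(\Gamma_i-X_i^\top\beta_0).$$
Draw $N\sim\mathrm{Poisson}(\nu)$ independently of the data, and define
$$\hat\theta_Q=\int\sum_{A\subseteq\{1,\dots,N\}}m_x^{(|A|)}(x^\top\beta_0)\prod_{i\in A}\xi_i(x)\;Q(dx).\tag{1}$$
The integrand is taken to be zero at $x=0$. With only $n$ observations, we report $\hat\theta=\hat\theta_Q$ if $N\le n$, and $\hat\theta=0$ otherwise.

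When $G=I$ and $Q=P$, the terms with $|A|\le1$ form a smoothed automatic DML estimator. Its Riesz representer is the projection of $m_X'(X^\top\beta_0)$ on the dictionary. The remaining terms remove the nuisance bias at all higher orders.

### 3.2 Theoretical Results

**Assumption 1.** $G$ is finite and nonsingular, and $\tau(Z)=X^\top\beta$.

This assumption places the CATE in the span of the dictionary. The baseline regression need not be linear.

**Assumption 2.** $\mathbb E[\Gamma^2XX^\top]\preceq\sigma^2G$ for a known $\sigma$.

This holds if $\mathbb E[\Gamma^2\mid Z]\le\sigma^2$. It allows heteroskedastic and non-Gaussian errors.

**Assumption 3.** For a known $K$, $\mathbb E\exp(|v^\top X|/K)\le2$ whenever $v^\top Gv\le1$.

This assumption is not used in Theorem 2. It holds with $K$ independent of $p$ for:

- log-concave covariates;
- independent standardized covariates with uniformly sub-exponential tails;
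- polynomials of degree at most two in independent Gaussian or symmetric binary covariates.

It does not imply a uniform margin condition. For independent random signs, $\tau=Z_1+Z_2+\delta Z_3$ puts half of the population within $\delta$ of the cutoff, for any $\delta\ge0$.

The first proposition gives the exact mean and variance of (1). A tilde marks evaluation at a second point $\tilde x$.

**Proposition 1.** *Let Assumption 1 hold, and suppose that $S=\mathbb E[(\Gamma-X^\top\beta_0)^2XX^\top]$ is finite, $\|x\|/h(x)$ is bounded, and $\int h\,dQ<\infty$. Put*
$$\beta_1=\beta_0+G(\beta-\beta_0),\qquad c(x,\tilde x)=x^\top S\tilde x/\nu.$$
*Then $\mathbb E\hat\theta_Q=\int m_x(x^\top\beta_1)\,dQ$, which is within $a_M\int h\,dQ$ of $\theta_Q(\beta_1)$. Moreover,*
$$\operatorname{Var}(\hat\theta_Q)=\sum_{j\ge1}\frac1{j!}\iint c^j\,m_x^{(j)}(x^\top\beta_1)\,m_{\tilde x}^{(j)}(\tilde x^\top\beta_1)\,dQ\,dQ,\tag{2}$$
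*and hence*
$$\operatorname{Var}(\hat\theta_Q)\le C_M^2\iint h\tilde h\left\{\exp\left(\frac{|c|}{h\tilde h}\right)-1\right\}dQ\,dQ.\tag{3}$$

**Remark 1.** Up to centering, $c(x,\tilde x)$ is the covariance of the first-stage errors at $x$ and $\tilde x$. First-order debiasing leaves a bias bounded by a multiple of $c(x,x)/h$, which ties the bandwidth to an individual's standard error. In (3), the squared bandwidth need only control the covariance between two *independent* individuals. This can be much smaller.

When the design is known, we normalize $G=I$ and take $Q=P$ and $\beta_0=0$. The first stage $n^{-1}\sum_iX_i\Gamma_i$ then has worst-case root mean squared error
$$R=\sigma\sqrt{p/n}.$$
For a given design, let
$$\mathcal R_n=\inf_{T}\ \sup\ \{\mathbb E(T-\bar\theta)^2\}^{1/2}.$$
The infimum is over all estimators. The supremum is over all distributions with that design which satisfy Assumptions 1 and 2.

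**Theorem 1.** *Let the design be known and let Assumptions 1–3 hold. Use the Jackson smoother, $\nu=n/2$, and*
$$h(x)=\sigma\left(\frac{2K}{\nu\sqrt p}\right)^{1/2}\max\{\|x\|,\sqrt p\}.\tag{4}$$
*Then, for all $n$ and $p$,*
$$\{\mathbb E(\hat\theta-\bar\theta)^2\}^{1/2}\le7\sqrt K\,\frac{R}{p^{1/4}}.$$
*Conversely, if $n\ge\sqrt p\log^2(2n)$, every design satisfying Assumption 3 has $\mathcal R_n\ge c_KR/p^{1/4}$, where $c_K>0$ depends only on $K$.*

Markov's inequality gives an interval that needs no knowledge of the realized first-stage error.

**Corollary 1.** *In the setting of Theorem 1, the interval $\hat\theta\pm7\sqrt{K/\alpha}\,\sigma p^{1/4}/\sqrt n$ covers $\bar\theta$ with probability at least $1-\alpha$, for every $n$ and every distribution in the model.*

The next theorem places no condition on the design.

**Theorem 2.** *Let $p\to\infty$ and $n\ge p\log^4p$. Then*
$$\sup_{\text{designs}}\mathcal R_n=\left(\frac{\mathsf B}{2}+o(1)\right)\frac{R}{\sqrt{\log p}}.$$
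*The upper bound is attained by (1) with the Bernstein smoother, and it holds without the condition on $n$. The lower bound is attained by $p$ equally likely cells.*

**Remark 2.** If Assumption 1 fails, the upper bounds in Theorems 1 and 2 still hold for $\theta_P(\beta)$, with $\beta=\mathbb E[X\Gamma]$. They therefore hold for $\bar\theta$ after adding the approximation error $\mathbb E|\tau(Z)-X^\top\beta|$.

Now suppose that the covariate distribution is unknown. Substituting the empirical distribution for $Q$ makes (3) too large, because two draws from it coincide with positive probability. We instead fit a sub-exponential distribution. Split the sample into four folds of size $n_1=\lfloor n/4\rfloor$.

1. Compute the sample Gram matrix $\hat G$ on the first fold, and redefine $X=\hat G^{-1/2}b(Z)$.
2. Let $\beta_0$ be the least squares coefficient of $\Gamma$ on $X$ in the second fold.
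3. Let $\hat P$ be the empirical distribution of $X$ in the third fold. Let $\mathcal Q$ be the set of distributions with $\int e^{|v^\top x|/(2K)}dQ\le2$ for all $\|v\|\le1$. Choose $Q\in\mathcal Q$ to minimize $d(Q,\hat P)$ to within $\sigma/n$, where
$$d(Q,Q')=\sup_{\|a-\beta_0\|\le R\log n}\big|(\theta_Q-\theta_{Q'})(a)-(\theta_Q-\theta_{Q'})(\beta_0)\big|.$$
4. Compute $\hat\theta_Q$ on the fourth fold, with the Jackson smoother and $\nu=n_1/2$. Use the bandwidth (4) with $(\sigma,K)$ replaced by $(28K^2\sigma,\,2K)$.

The estimator is
$$\check\theta=\hat\theta_Q-\theta_Q(\beta_0)+\theta_{\hat P}(\beta_0).$$
Set it to zero if a sample Gram matrix is singular or $N>n_1$.

**Theorem 3.** *Fix $K$ and let $p^2/n\to0$. Uniformly over distributions satisfying Assumptions 1–3,*
$$\check\theta-\bar\theta=O_p\big(R/p^{1/4}\big).$$

**Remark 3.** For fixed $\sigma$, the condition $p^2/n\to0$ says that $R=o(n^{-1/4})$, which Park (2024) also requires. Suppose $R\asymp n^{-d}$ with $1/4<d<1/2$. His rate is $n^{-d}$, whereas the minimax rate under Assumptions 1–3 is $n^{-1/4-d/2}$. This is the geometric mean of the first-stage rate and the parametric rate.

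### 3.3 Other Non-differentiable Functions

Let $\Gamma_1,\dots,\Gamma_J$ be observed signals with conditional means $\tau_1(Z),\dots,\tau_J(Z)$. Let $f$ satisfy $f(0)=0$ and $|f(t)-f(\tilde t)|\le\|t-\tilde t\|_\infty$. The welfare gain with $J$ treatments corresponds to $f(t)=\max\{0,t_1,\dots,t_J\}$.

**Proposition 2.** *Suppose that the design is known and satisfies Assumption 3, and that each signal satisfies Assumptions 1 and 2. Then $\mathbb Ef(\tau_1(Z),\dots,\tau_J(Z))$ can be estimated with root mean squared error at most $CJ^{3/2}\sqrt K\,R/p^{1/4}$, where $C$ is an absolute constant.*

## 4 Conclusion

In a dictionary model of growing dimension, optimal welfare can be estimated faster than the first-stage rate with no margin condition. The improvement is a factor of order $p^{1/4}$ for sub-exponential dictionaries. For known designs it is never of smaller order than $\sqrt{\log p}$.

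Several questions remain. First, our results concern statistical accuracy. We give no efficient algorithm for the integral in (1) or for fitting $Q$, and we report no simulations. Second, the propensity score is known throughout. Third, we do not exploit sparsity. For a $k$-sparse CATE, Theorem 1 improves on the Lasso rate only when $k\log p$ is of larger order than $\sqrt p$. Finally, we do not determine the exact rate for each design between the two extremes.

## Appendix A. Smoothers and Poisson Debiasing

We use Bernstein's inequality: if $g$ is entire of exponential type at most $s$ and bounded on $\mathbb R$, then $\|g'\|_\infty\le s\|g\|_\infty$.

**The Jackson smoother.** Let $U$ have density proportional to $\{\sin(t/4)/t\}^4$. This density has exponential type one, and $\mathbb EU^2=12$. Put $M(t)=\mathbb E(t+U)_+$. By symmetry,
$$0\le M(t)-t_+\le\mathbb E|U|/2\le\sqrt3.$$
Since $0\le M'\le1$, Bernstein's inequality gives $C_M=1$.

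**The Bernstein smoother.** Let $E_L$ be the error of best uniform approximation to $|t|$ on $[-1,1]$ by polynomials of degree $L$. Bernstein proved that $LE_L\to\mathsf B$. He also proved that some real entire $g$ of exponential type at most one satisfies $\sup_{\mathbb R}|g(t)-|t||=\mathsf B$ (see Lubinsky, 2007). Put $M(t)=\{t+g(t)\}/2$.

Take a Schwartz function $\psi$ whose Fourier transform equals one near $[-1,1]$. The Paley–Wiener–Schwartz theorem gives $g=g*\psi$. Hence
$$g'=(g-|\cdot|)*\psi'+\operatorname{sign}*\psi$$
is bounded, and Bernstein's inequality gives $C_M<\infty$.

**Lemma 1.** *Let $(\xi_i,\tilde\xi_i)$ be i.i.d. pairs of square-integrable vectors in $\mathbb R^J$, and let $N\sim\mathrm{Poisson}(\nu)$ be independent of them. Let $f$ and $\tilde f$ be smooth functions whose partial derivatives of each order $j\ge1$ are bounded by $C^j$, for some $C$. Put*
$$F=\prod_{i\le N}(1+\xi_i^\top\nabla)f(t),\qquad\tilde F=\prod_{i\le N}(1+\tilde\xi_i^\top\tilde\nabla)\tilde f(\tilde t).$$
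*Let $\mu=\nu\mathbb E\xi_1$, $\tilde\mu=\nu\mathbb E\tilde\xi_1$ and $c=\nu\mathbb E[\xi_1\tilde\xi_1^\top]$. Then $\mathbb EF=f(t+\mu)$ and*
$$\mathbb E[F\tilde F]=\sum_{j\ge0}\frac1{j!}(\nabla^\top c\,\tilde\nabla)^jf(t+\mu)\tilde f(\tilde t+\tilde\mu).$$

*Proof.* Expand both products. Consider the terms in which $k$ indices occur only in the first product, $l$ only in the second, and $j$ in both. Their expected number is $\nu^{k+l+j}/(k!\,l!\,j!)$. By independence,
$$\mathbb E[F\tilde F]=\sum_{k,l,j}\frac{(\mu^\top\nabla)^k}{k!}\frac{(\tilde\mu^\top\tilde\nabla)^l}{l!}\frac{(\nabla^\top c\,\tilde\nabla)^j}{j!}f(t)\tilde f(\tilde t).$$
The interchange is valid because the expected sum of absolute values is at most a constant times
$$\exp\big\{\nu\,\mathbb E\big(C\|\xi_1\|_1+C\|\tilde\xi_1\|_1+C^2\|\xi_1\|_1\|\tilde\xi_1\|_1\big)\big\}.$$
The sums over $k$ and $l$ are Taylor series, and the derivative bounds make their remainders vanish. Taking $\tilde f=1$ gives the mean. ∎

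## Appendix B. Proofs of Results

Under Assumption 3, for $v^\top Gv\le1$, the exponential series gives
$$\mathbb E(v^\top X)^2\le2K^2,\qquad \mathbb E(v^\top X)^4\le48K^4.\tag{5}$$
In particular $K^2\ge1/2$.

When $G=I$, Assumption 2 gives $|v^\top\beta|=|\mathbb E[v^\top X\,\Gamma]|\le\sigma$ for unit $v$. Thus $0\le\bar\theta\le\|\tau\|_2\le\sigma$. By Chebyshev's inequality for $N$, if $\nu<n$,
$$\mathbb E(\hat\theta-\bar\theta)^2\le\mathbb E(\hat\theta_Q-\bar\theta)^2+\frac{\sigma^2\nu}{(n-\nu)^2}.\tag{6}$$

### B.1 Proposition 1

Apply Lemma 1 to $m_x$ and $m_{\tilde x}$. Here
$$\nu\mathbb E\xi_i(x)=x^\top G(\beta-\beta_0),\qquad \nu\mathbb E[\xi_i(x)\xi_i(\tilde x)]=c(x,\tilde x),\qquad |m_x^{(j)}|\le C_Mh(x)^{1-j}.$$
Since $\|x\|/h(x)$ is bounded, so is $|c|/(h\tilde h)$. The integrand of (1) therefore has second moment at most a constant times $h(x)^2$. As $\int h\,dQ<\infty$, Fubini's theorem gives the mean and (2). Bounding each term of (2) gives (3). The bias bound follows from $|m_x(t)-t_+|\le a_Mh(x)$. ∎

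### B.2 Theorem 1

**Upper bound.** For later use, assume only that $S\preceq\sigma^2I$ and that $\int e^{|v^\top x|/K}dQ\le2$ for $\|v\|\le1$. Put
$$v(\tilde x)=\frac{S\tilde x}{\sigma^2\max\{\|\tilde x\|,\sqrt p\}},$$
so that $\|v(\tilde x)\|\le1$. With the bandwidth (4),
$$\frac{|c(x,\tilde x)|}{h(x)h(\tilde x)}=\frac{\sqrt p}{2K}\,\frac{|x^\top v(\tilde x)|}{\max\{\|x\|,\sqrt p\}}\le\frac{|x^\top v(\tilde x)|}{2K}.$$
For each $\tilde x$, the Cauchy–Schwarz inequality gives
$$\int h(x)\,e^{|x^\top v(\tilde x)|/(2K)}Q(dx)\le\Big(2\int h^2dQ\Big)^{1/2}.$$
By (3), the variance is at most $\sqrt2\int h^2dQ$. Adding the squared bias,
$$\mathbb E\{\hat\theta_Q-\theta_Q(\beta_1)\}^2\le(3+\sqrt2)\int h^2dQ.\tag{7}$$

In the theorem, $\beta_1=\beta$ and $\int\max\{\|x\|^2,p\}\,dP\le2p$. Hence $\int h^2dP\le8K\sigma^2\sqrt p/n$. The last term of (6) equals $2\sigma^2/n$. Since $K\ge1/\sqrt2$, the total is below $49K\sigma^2\sqrt p/n$.

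**Lower bound.** Let $\sigma_0=\sigma/2$ and $r=a\sigma p^{1/4}/\sqrt n$, where $a$ is small and depends only on $K$. The condition on $n$ gives $r\le a\sigma/\log(2n)$. We compare $\beta=0$ with $\beta$ uniform on $\{\pm r/\sqrt p\}^p$.

Write $\tau=X^\top\beta$. If $|\tau|\le\sigma_0$, let $\Gamma\in\{\pm\sigma_0\}$ have conditional mean $\tau$. Otherwise let $\Gamma=\tau$. Since $\Gamma^2\le\sigma_0^2+\tau^2$, (5) shows that Assumption 2 holds for small $a$.

Let $\bar\tau_\beta$ be $\tau$ clipped to $[-\sigma_0,\sigma_0]$. Consider the auxiliary model in which $\Gamma\in\{\pm\sigma_0\}$ has conditional mean $\bar\tau_\beta$. By Assumption 3,
$$\Pr(|\tau|>\sigma_0)\le q:=2(2n)^{-1/(2aK)}.$$
The samples from the two models are within $nq$ in total variation. Also $\sup_n nq^{1/4}\to0$ as $a\to0$.

By (5), $\|\tau-\bar\tau_\beta\|_2\le CKrq^{1/4}$. Therefore
$$\big|\mathbb E[\bar\tau_\beta\bar\tau_{\tilde\beta}]-\beta^\top\tilde\beta\big|\le CKr^2q^{1/4}.$$
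The auxiliary likelihood ratio for one observation is $1+\Gamma\bar\tau_\beta/\sigma_0^2$. The chi-square divergence of the auxiliary mixture from the null thus satisfies
$$1+\chi^2=\mathbb E_{\beta,\tilde\beta}\left(1+\frac{\mathbb E[\bar\tau_\beta\bar\tau_{\tilde\beta}]}{\sigma_0^2}\right)^n\le\exp\left(\frac{n^2r^4}{2p\sigma_0^4}+\frac{CKnr^2q^{1/4}}{\sigma_0^2}\right),$$
where we used $\cosh t\le e^{t^2/2}$. The first term in the exponent is $8a^4$. For small $a$, the original mixture is therefore within $1/4$ of the null in total variation.

By Hölder's inequality and (5),
$$\theta_P(\beta)+\theta_P(-\beta)=\mathbb E|\tau|\ge\frac{r^3}{(\mathbb E\tau^4)^{1/2}}\ge\frac r{7K^2}.$$
So $\bar\theta\ge\delta:=r/(14K^2)$ with prior probability at least $1/2$, while $\bar\theta=0$ under the null.

Take any estimator $T$. If $\Pr(T\ge\delta/2)\ge1/8$ under the null, its error there is at least $\delta/2$ with probability at least $1/8$. Otherwise $\Pr(T\ge\delta/2)\le3/8$ under the mixture, and the same conclusion holds under the mixture. Hence $\mathcal R_n\ge\delta/(2\sqrt8)$. ∎

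### B.3 Theorem 2

**Upper bound.** Take
$$\nu=(1-p^{-1/4})n,\qquad\omega^2=\log(p/\log p),\qquad h(x)=\frac{\sigma\|x\|}{\omega\sqrt\nu}.$$
Since $\mathbb E\|X\|\le\sqrt p$, the bias is at most $(\mathsf B/2+o(1))R/\sqrt{\log p}$.

Let $u(x)=S^{1/2}x/(\sigma\|x\|)$, so that $\|u\|\le1$. Let $f_j(x)=M^{(j)}(x^\top\beta/h(x))$. Because $c/(h\tilde h)=\omega^2u^\top\tilde u$, the $j$th term of (2) equals
$$\frac{\omega^{2(j-1)}}{j!\,\nu}\left\|\int S^{1/2}x\otimes u(x)^{\otimes(j-1)}f_j(x)\,dP\right\|^2.$$
The coordinates of $x$ are orthonormal in $L_2(P)$. Apply Bessel's inequality to each coordinate of $u^{\otimes(j-1)}f_j$. The squared norm above is then at most
$$\sigma^2\int\|u\|^{2(j-1)}f_j^2\,dP\le\sigma^2C_M^2.$$
Summing over $j$ gives
$$\operatorname{Var}(\hat\theta_P)\le\frac{C_M^2\sigma^2e^{\omega^2}}{\nu\omega^2}=O\left(\frac{R^2}{\log^2p}\right).$$
The last term of (6) is at most $R^2/\sqrt p$. Both are negligible, uniformly over designs.

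**Lower bound.** Fix $\epsilon\in(0,1/2)$. Let $Z$ be uniform on $\{1,\dots,p\}$, and let the dictionary be $\sqrt p$ times the cell indicators. In cell $j$, let $\Gamma$ be normal with mean $\tau_j$ and standard deviation $\sigma_0=(1-\epsilon)\sigma$.

Put $k=\lceil(1+\epsilon)n/p\rceil$ and $s=\sigma_0/\sqrt k$. By Chernoff's bound, with probability tending to one no cell has more than $k$ observations. By sufficiency, the data can be simulated, up to $o(1)$ in total variation, from independent variables $y_j\sim\mathcal N(\tau_j/s,1)$.

*Priors.* Let
$$L=2\lceil\log^2p\rceil,\qquad \omega^2=(1-\epsilon)^{-3}\log p,\qquad \Lambda=L/\omega.$$
There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $L$ and $\int|t|\,d(\pi_1-\pi_0)=2E_L$ (Cai and Low, 2011, Lemma 1).

Under prior $i$, draw the $\tau_j/s$ independently. With probability $1-\epsilon$, use $\Lambda$ times a draw from $\pi_i$. Otherwise use the uniform distribution on $[-3\Lambda,3\Lambda]$. Since $n\ge p\log^4p$, we have $|\tau_j|\le3\Lambda s=o(\sigma)$. So Assumption 2 holds for large $p$.

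*Indistinguishability.* Suppose a function is analytic and bounded by $A$ inside the ellipse with foci $\pm1$ and sum of semi-axes $\varrho>1$. It is then within $2A\varrho^{-L}/(\varrho-1)$ of a polynomial of degree $L$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).

Apply this to $v\mapsto e^{\mathrm it\Lambda v}$ for $|t|\le(1-\epsilon)\omega$. Take $\varrho=e^a$, with $a>0$ so small that $(1-\epsilon)\sinh a<a$. Then $A\le\exp\{(1-\epsilon)L\sinh a\}$. Because the moments match, the characteristic functions of $\tau_j/s$ under the two priors differ by at most $C_\epsilon e^{-c_\epsilon L}$ at these frequencies.

Let $g_i$ be the density of $y_j$ under prior $i$. Plancherel's identity gives
$$\int(g_1-g_0)^2\le C_\epsilon e^{-2c_\epsilon L}+C\int_{|t|>(1-\epsilon)\omega}e^{-t^2}dt=O\big(p^{-1/(1-\epsilon)}\big).$$
On $[-2\Lambda,2\Lambda]$, the uniform component makes both densities at least $\epsilon/(12\Lambda)$. Outside this interval, use $(\sqrt{g_1}-\sqrt{g_0})^2\le|g_1-g_0|$, in which the uniform component cancels. Thus
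$$\int(\sqrt{g_1}-\sqrt{g_0})^2\le\frac{6\Lambda}{\epsilon}\int(g_1-g_0)^2+4e^{-\Lambda^2/2}=o(1/p).$$
The two marginal distributions of the data are therefore $o(1)$ apart in total variation.

*Separation.* Let $\mu_i$ be the prior mean of $\bar\theta=p^{-1}\sum_j(\tau_j)_+$. Since $t_+=(t+|t|)/2$ and the first moments match,
$$\Delta:=\mu_1-\mu_0=(1-\epsilon)s\Lambda E_L=(1-\epsilon)(\mathsf B+o(1))\,s/\omega.$$
Both prior standard deviations are at most $3\Lambda s/\sqrt p=o(\Delta)$.

Any estimator $T$ satisfies $(T-\mu_0)^2+(T-\mu_1)^2\ge\Delta^2/2$. Integrate this against the minimum of the two marginal distributions, and use the triangle inequality in $L_2$. This gives $\mathcal R_n\ge(1-o(1))\Delta/2$. Letting $\epsilon\downarrow0$ completes the proof. ∎

### B.4 Theorem 3

All constants depend only on $K$.

*The first two folds.* Let $V$ be the dictionary standardized by its population Gram matrix. Let $H_l$ be the sample Gram matrix of $V$ in fold $l$. By (5),
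$$\mathbb E\|H_l-I\|_F^2\le48K^4p^2/n_1\to0.$$
We may therefore assume $I/2\preceq H_l\preceq2I$ for $l=1,2$.

Write the error of the least squares fit $\tau_0=X^\top\beta_0$ as $\tau-\tau_0=V^\top w$. Then
$$w=-H_2^{-1}n_1^{-1}\sum_{i\in\text{fold }2}V_i\{\Gamma_i-\tau(Z_i)\}.$$
This vector is independent of the first fold, and $\|w\|=O_p(R)$ by Assumption 2.

The redefined dictionary is $X=OH_1^{-1/2}V$ for an orthogonal matrix $O$. In these coordinates, $I/2\preceq G\preceq2I$ and $P\in\mathcal Q$. Moreover,
$$\beta-\beta_0=OH_1^{1/2}w,\qquad\beta_1-\beta=OH_1^{-1/2}(I-H_1)w.$$
By (5), $\mathbb E[\|(I-H_1)w\|^2\mid w]\le48K^4p\|w\|^2/n_1$. Hence
$$\|\beta_1-\beta\|=O_p(\sigma p/n).\tag{8}$$
With probability tending to one, $\|\beta-\beta_0\|\le R\log n$ and $\|\tau_0\|_2\le2\sigma$. On this event, (5) and Assumption 2 give
$$S\preceq(4+768K^4)\sigma^2I\preceq(28K^2\sigma)^2I.$$

*The third fold.* The functions $\theta_Q$, $Q\in\mathcal Q$, form a separable set under locally uniform convergence. So $Q$ can be chosen measurably from a fixed countable family.

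Condition on the first two folds. The map $t\mapsto t_+$ is 1-Lipschitz. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent signs $\varepsilon_i$,
$$\mathbb E\,d(\hat P,P)\le4R\log n\;\mathbb E\Big\|n_1^{-1}\sum_i\varepsilon_iX_i\Big\|\le4R\log n\sqrt{2p/n_1}.$$
Since $P\in\mathcal Q$,
$$d(Q,P)\le2d(\hat P,P)+\sigma/n=O_p(\sigma p\log n/n).\tag{9}$$

*Combining the errors.* With probability tending to one, $N\le n_1$, and then
$$\begin{aligned}\check\theta-\bar\theta={}&\{\hat\theta_Q-\theta_Q(\beta_1)\}+\{\theta_Q(\beta_1)-\theta_Q(\beta)\}\\&+\{(\theta_Q-\theta_P)(\beta)-(\theta_Q-\theta_P)(\beta_0)\}+\{\theta_{\hat P}(\beta_0)-\theta_P(\beta_0)\}.\end{aligned}$$
Every $Q\in\mathcal Q$ has $\int xx^\top dQ\preceq8K^2I$. The four terms are bounded as follows.

- The first is $O_p(\sigma p^{1/4}/\sqrt n)$, by (7) applied conditionally on the first three folds.
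- The second is $O_p(\sigma p/n)$ by (8), because $\theta_Q$ is $\sqrt8K$-Lipschitz.
- The third is at most $d(Q,P)$, which is bounded in (9).
- The fourth is $O_p(\sigma/\sqrt n)$ by Chebyshev's inequality.

Finally, $p^2/n\to0$ implies $p\log n/n=o(p^{1/4}/\sqrt n)$. ∎

### B.5 Proposition 2

Let $h$ be $J$ times the bandwidth (4), with $\nu=n/2$. Let $U\in\mathbb R^J$ have independent coordinates with the density from Appendix A, and put $m_x(t)=\mathbb Ef(t+h(x)U)$. Then $|m_x-f|\le\sqrt{12J}\,h(x)$.

The first partial derivatives of $m_x$ are bounded by one. Bernstein's inequality, applied in each variable, bounds those of order $j$ by $h(x)^{1-j}$.

With $\xi_i(x)=\nu^{-1}(x^\top X_i)(\Gamma_{1i},\dots,\Gamma_{Ji})^\top$, use the estimator
$$\int\prod_{i\le N}\{1+\xi_i(x)^\top\nabla\}\,m_x(0)\,dP.$$
By Lemma 1, its bias is at most $\sqrt{12J}\int h\,dP$. Its variance is at most
$$\iint h\tilde h\exp\left(\sum_{k,l}\frac{|x^\top S_{kl}\tilde x|}{\nu h\tilde h}\right)dP\,dP,\qquad S_{kl}=\mathbb E[\Gamma_k\Gamma_lXX^\top].$$

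The Cauchy–Schwarz inequality gives $\|S_{kl}\|\le\sigma^2$. As in B.2, the exponent is at most an average of $J^2$ terms $|x^\top v_{kl}(\tilde x)|/(2K)$ with $\|v_{kl}\|\le1$. By convexity of the exponential, the variance is at most $\sqrt2\int h^2dP$.

Now $\int h^2dP\le8J^2K\sigma^2\sqrt p/n$. The target is at most $\sqrt J\sigma$ in absolute value, so reporting zero when $N>n$ adds at most $2J\sigma^2/n$ to the mean squared error. ∎
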